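\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\odd}{\mathrm{odd}}
\newcommand{\out}{\mathrm{out}}

\begin{document}

\title{A Ratio Below 2 for the Metric Hamiltonian $p$-Median Problem with $p\le\lceil n/5\rceil$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
In the metric Hamiltonian $p$-median problem, $n$ points must be partitioned into exactly $p$ cycles, each with at least three vertices, at minimum total weight. For $p$ up to about $n/5$, Soares and Pereira obtain ratio 3 by merging or splitting the cycles of a minimum 2-factor. Both operations double edges. We ask whether the factor 2 lost by doubling is unavoidable in this range, and show that it is not. For every fixed $\varepsilon>0$ we give a randomized polynomial time $(13/7+\varepsilon)$-approximation for all $p\le\lceil n/5\rceil$, with $p$ part of the input. In the same range, a deterministic version returns weight at most $9/5$ times the optimum plus a constant times the largest edge weight. The fraction $1/5$ is a natural limit: a ratio that holds for $p\le(1/5+\delta)n$, with $\delta>0$ fixed, holds for all $p$.

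\noindent{\bf Keywords:} Hamiltonian $p$-median problem, approximation algorithms, parity correction, 2-factor, matching

\section{Introduction}

Let $G=(V,E)$ be a complete graph on $n\ge3$ vertices, with rational weights $c_e\ge0$ that satisfy the triangle inequality, and let $1\le p\le n/3$ be an integer. A 2-factor is a set of disjoint cycles, each with at least three vertices, that covers $V$. The Hamiltonian $p$-median problem (H$p$MP) is to find a lightest 2-factor with exactly $p$ cycles. We fix an optimal solution $H^*$ and write $\OPT$ for its weight.

The problem goes back to Branco and Coelho \cite{BC}. For $p=1$ it is the traveling salesman problem (TSP), where doubling a spanning tree gives ratio 2 and the parity correction of Christofides \cite{Chr} and Serdyukov \cite{Ser} gives $3/2$. For $p=n/3$ it is the triangle partition problem, where Goemans and Williamson \cite{GW} obtain $8/3$. Barrett, Bendayan, Li and Reed \cite{BBLR} give ratio 4 for $p\le n/5$ and ratio 51 for larger $p$. Soares and Pereira \cite{SP} give ratio 3 for $p\le\lceil(n-2\lceil n/5\rceil)/3\rceil$. To our knowledge this is the best published ratio for that range. Their algorithm starts from a minimum 2-factor with $q$ cycles. If $q>p$ it merges cycles through doubled tree edges, and if $q<p$ it cuts cycles into paths and doubles those. They leave the search for better ratios open.

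We ask a specific question about this algorithm: can parity correction replace doubling, and so bring the ratio below 2, when the number of cycles is prescribed by the input? There are three obstacles. The optimum is disconnected, so half of its weight need not pay for the parity correction of a forest. The correction changes the number of components. Finally, components with one or two vertices are forbidden. For the multiple-depot TSP the factor 2 was recently beaten by Zhao, Liu and Xiao \cite{ZLX}. In that problem, however, the roots of the tours are given and a tour may be trivial.

We answer the question for all $p\le\lceil n/5\rceil$, which includes the range of \cite{SP}. Theorem~\ref{main} gives a randomized $(13/7+\varepsilon)$-approximation, where $13/7<1.858$, and a deterministic algorithm with guarantee $\frac95\OPT+O(\max_e c_e)$. The central step is Lemma~\ref{key}, a parity correction that may also delete forest edges and that respects the three-vertex constraint.

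Several tools are borrowed. The merge-or-split outline and the role of $n/5$ come from \cite{SP,BBLR}. Berger, Bonifaci, Grandoni and Sch\"afer \cite{BBGS} interpolate between matchings along alternating cycles. Arora and Karakostas \cite{AK} guess part of the optimum to remove the error of a Lagrangian method. Partitions into balls with exponential radii are due to Bartal \cite{Bar}. Treating light and heavy joins of path endpoints separately is familiar from the path TSP \cite{Hoo,TVZ}.

Section~\ref{sec:alg} presents the algorithm and its analysis. Section~\ref{sec:lim} gives two families of worst-case instances, and Section~\ref{sec:conc} concludes.

\section{The Approximation Algorithm}\label{sec:alg}

Multigraphs have vertex set $V$ unless stated otherwise, and we identify them with their multisets of edges. Sums and differences count multiplicities. We write $c(H)$ for the weight of $H$, $\kappa(H)$ for its number of components, and $\odd(H)$ for its set of vertices of odd degree. We put $x^+=\max\{x,0\}$. Constants in $O(\cdot)$ are absolute.

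A component is \emph{small} if it has at most two vertices. A \emph{cover} is a multigraph with even degrees and no small component. Shortcutting Eulerian tours turns a cover $H$ into a 2-factor with $\kappa(H)$ cycles and weight at most $c(H)$. We also use the standard fact that if each component of a graph contains an even number of vertices of a set $S$, then the graph has an edge subset $J$ with $\odd(J)=S$.

\paragraph{Frames.}
A \emph{frame} consists of a partition of $V$ into \emph{cells}, an edge set $X$, and numbers $\Delta,\eta>0$. An edge is \emph{local} if its ends lie in one cell. The frame is \emph{correct} if all local edges weigh at most $\Delta$, $X\subseteq H^*$, and every edge of $H^*-X$ is local and weighs at most $\eta$. Put
\[
k=|X|,\qquad \Gamma=\Delta+(k+1)\eta .
\]
The \emph{trivial frame} has one cell, $X=\emptyset$ and $\Delta=\eta=\max_ec_e$, and is correct. Until Lemma~\ref{frame} we fix a correct frame. The following property is immediate from $H^*$ being a 2-factor with $p$ cycles.
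\begin{itemize}
\item[(F)] Let $H\supseteq X$. Each small component of $H$ is left by a local edge of weight at most $\eta$. If $\kappa(H)>p$, then some such edge joins two components of $H$.
\end{itemize}

A cover is \emph{admissible} if it is $X$ plus a multiset of local edges. Thus $H^*$ is admissible. Let $Y$ be a lightest set of local edges with $\odd(Y)=\odd(X)$, and let $y=c(Y)$. Such sets exist, since $H^*-X$ is one. By the triangle inequality we may take $Y$ to be a matching on $\odd(X)$, so $|Y|\le k$.

\paragraph{States.}
The algorithm raises a penalty $\mu$ per component from $0$ to $2\eta$. Throughout, $\tau=\frac34\mu$. A \emph{state} consists of $\mu$ and two sets $A,B$ of local edges. A vertex is \emph{heavy} if its component in $A$ has at least three vertices, and \emph{light} otherwise. Let $W$ be the set of heavy vertices. The edge of a two-vertex component of $A$ is a \emph{twin} edge. Every other edge of $G$ with two light ends is \emph{charged}.

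The first state is $(0,\emptyset,\emptyset)$. We let $\mu$ run upwards through all numbers in $[0,2\eta]$ of the form $c_e$, $\frac43c_e$, or $j\eta/n^2$ with $j$ an integer. At each value of $\mu$ we do the following.
\begin{itemize}
\item Insert into $A$, one at a time, the missing local edges of weight at most $\tau$. As part of each insertion, add to $B$ the missing edges of $A$ that now have heavy ends. One insertion creates at most four heavy vertices and adds at most three edges to $B$.
\item Before these insertions, and again after each of them, insert into $B$, one at a time, the missing local edges of weight at most $\mu$ with two heavy ends.
\end{itemize}
Every insertion and every increase of $\mu$ gives a new state. There are $O(n^2)$ states, and each has the following properties.
\begin{itemize}
\item[(S1)] $A$ contains all local edges of weight less than $\tau$, and no edge of weight more than $\tau$.
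\item[(S2)] The edges of $B$ have two heavy ends and weigh at most $\mu$. They include all edges of $A$ with heavy ends. Some set of at most four vertices meets every local edge outside $B$ that has two heavy ends and weight less than $\mu$.
\end{itemize}

\paragraph{Prices.}
In a given state, let $F$ and $F_A$ be minimum spanning forests of $(W,B)$ and $(V,A)$, with ties broken by one fixed order. Let $|F\cap H|$ be the number of edges of $F$ that occur in $H$. Let $\chi(H)$ count the charged edges of $H$ with multiplicity. For $H\supseteq X$ define
\begin{align*}
\ell_1(H)&=c(H)+\mu\, s(H),\qquad\text{where } s(H)=|W|-|F\cap H|+\tfrac12\chi(H),\\
\ell_2(H)&=c(F_A)+\tau\kappa(F_A)+\sum_{e\in H-X}(c_e-\tau)^+ .
\end{align*}
The first price is useful when $y$ is small, and the second when $y$ is large.

Each price comes with an output. For admissible $H$ put $\out_1(H)=H$. To define $\out_2(H)$, extend $F_A$ to a spanning forest $T$ of $F_A+(H-X)$. Since $\odd(H-X)=\odd(X)$, there is $K\subseteq T$ with $\odd(K)=\odd(X)$. Put $\out_2(H)=X+2T-K$. This is an admissible cover with the same components as $H+A$.

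\begin{algorithm}[htb]
\begin{algorithmic}[1]
\State Find a lightest admissible cover $Q$. It minimizes both prices in the first state.
\If{$\kappa(Q)\le p$}
\State Shortcut $Q$, split it into $p$ cycles by Lemma~\ref{split}, and {\bf return} the result.
\EndIf
\For{$i=1,2$}
\State Set $H\leftarrow Q$ and record $\out_i(Q)$, computed in the first state.
\For{each later state, in order}
\State Find an admissible cover $H'$ that minimizes $\ell_i$, by Lemma~\ref{match}(a).
\State Go from $H$ to $H'$ by Lemma~\ref{match}(b), recording $\out_i$ of every cover on the way.
\State Set $H\leftarrow H'$.
\EndFor
\EndFor
\For{each recorded cover with at least $p$ components}
\State While it has more than $p$ components, add two copies of a lightest edge joining two of them. Then shortcut it.
\EndFor
\State {\bf Return} the lightest of these 2-factors.
\end{algorithmic}
\caption{Approximating the H$p$MP from a frame.}
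\label{alg}
\end{algorithm}

The method is Algorithm~\ref{alg}. Its optimization steps reduce to perfect matching, and we prove the next lemma in Section~\ref{sec:match}.

\begin{lemma}\label{match}
Fix a state and $i\in\{1,2\}$. The following can be found in polynomial time.
\begin{enumerate}
\item[(a)] An admissible cover that minimizes $\ell_i$ and has multiplicities at most two.
\item[(b)] For admissible covers $H,H'$ with multiplicities at most two, a sequence of admissible covers from $H$ to $H'$ in which consecutive terms differ in $O(1)$ edges and every term has price at most $\max\{\ell_i(H),\ell_i(H')\}+O(\Gamma)$.
\end{enumerate}
\end{lemma}

We begin with splitting, for which \cite{SP} proves a factor of 2.

\begin{lemma}\label{split}
Let $Q$ be a 2-factor with $\kappa(Q)\le p\le\lceil n/5\rceil$. A 2-factor with exactly $p$ cycles and weight at most $\frac53c(Q)$ can be found in polynomial time.
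\end{lemma}
\begin{proof}
We have $\lfloor t/3\rfloor\ge t/5$ for all $t\ge3$. We can therefore assign to each cycle of $Q$, say with $t$ vertices, an integer $1\le j\le t/3$, so that these integers sum to $p$. If the cycle has weight $w$, we split it into $j$ cycles in one of two ways.

The first way deletes $j$ edges, leaving paths with at least three vertices, and closes each path. Under a uniformly random rotation of the deleted set, the expected weight is at most $2(1-j/t)w$.

The second way takes $3(j-1)$ consecutive vertices at a random position, turns consecutive triples into triangles, and shortcuts the cycle past them. A triangle weighs at most twice its two cycle edges, so the expected weight is at most $(1+4(j-1)/t)w$.

Two thirds of the first bound plus one third of the second is $(\frac53-\frac4{3t})w$. Take the best of the $2t$ choices.
\end{proof}

The next lemma shows that the prices control both the weight and the number of components of the outputs.

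\begin{lemma}\label{valid}
In every state, each admissible cover $H$ satisfies
\begin{align*}
c(\out_1(H))+\mu\,\kappa(\out_1(H))&\le\ell_1(H),\\
c(\out_2(H))+2\tau\,\kappa(\out_2(H))&\le c(X)+2\ell_2(H)-y .
\end{align*}
\end{lemma}
\begin{proof}
At most $|W|-|F\cap H|$ components of $H$ contain a heavy vertex. Any other component has at least three vertices, all light, so it meets at least two components of $A$. Its intersection with one of them is left by a positive even number of edges of $H$, and these edges are charged. Hence $\kappa(H)\le s(H)$, which is the first inequality.

For the second, we have $c(K)\ge y$ and $\kappa(\out_2(H))\le\kappa(T)$. Moreover,
\[
c(T)+\tau\kappa(T)=c(F_A)+\tau\kappa(F_A)+\sum_{e\in T-F_A}(c_e-\tau)\le\ell_2(H).\qedhere
\]
\end{proof}

We now bound the minimum of each price.

\begin{lemma}\label{second}
In every state, $\ell_2(H^*)\le\OPT-c(X)+\tau(p+k)$.
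\end{lemma}
\begin{proof}
Every forest $T$ has $c(T)+\tau\kappa(T)=\tau n+\sum_{e\in T}(c_e-\tau)$. By (S1) and the greedy algorithm, $F_A$ minimizes this quantity among forests of local edges. Delete from $H^*$ the set $X$ and all other edges heavier than $\tau$, and let $T$ be a spanning forest of the rest. Each deletion creates at most one component, so
\[
c(F_A)+\tau\kappa(F_A)\le c(T)+\tau\kappa(T)\le\sum_{e\in H^*-X}\min\{c_e,\tau\}+\tau(p+k).
\]
Adding $\sum_{e\in H^*-X}(c_e-\tau)^+$ proves the lemma.
\end{proof}

\begin{lemma}\label{key}
In every state, some admissible cover $H$ satisfies
\[
\ell_1(H)\le\tfrac95\OPT+\tfrac25y+\mu p+O(\Gamma).
\]
\end{lemma}
\begin{proof}
Divide $H^*-X$ into three sets: $E_1$ consists of the edges in $B$, $E_2$ of the other edges with two heavy ends, and $E_3$ of the edges with a light end. Put $a_i=c(E_i)$, so that $\OPT=c(X)+a_1+a_2+a_3$. By (S2), all but at most eight edges of $E_2$ weigh at least $\mu$. By (S1), every non-twin edge of $E_3$ weighs at least $\tau$. Note also that $(k+1)\mu=O(\Gamma)$.

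Call the components of $(W,E_1)$ \emph{pieces}. A piece is \emph{closed} if it is a cycle of $H^*$. Otherwise it is a path, possibly a single vertex, and is \emph{open}. For a closed piece $P$, let $m_P$ be its largest edge weight. Sums over $P$ below range over the closed pieces. A \emph{link} is a stretch of a cycle of $H^*$ from one heavy vertex to the next one (possibly the same vertex), other than an edge of $E_1$. Links and open pieces alternate along the cycles, so they are equal in number. Call this number $r$.

We construct two covers, one that keeps the links and one that breaks them, and average their prices.

\medskip\noindent\emph{Step 1: a subforest whose parity can be corrected inside the pieces.}
Root each tree of $F$. The vertices of a piece lie in one tree, and we \emph{mark} one of least depth. In particular every root is marked. Let $D$ consist of the edges from the other marked vertices to their parents. Such an edge leads to a piece whose marked vertex has smaller depth. Hence, in each tree of $F$, the edges of $D$ form a spanning tree on the contracted pieces.

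It follows that $D\cup E_1$, with a heaviest edge removed from each closed piece, is a spanning forest of $(W,B)$. Minimality of $F$ gives $c(F-D)\le a_1-\sum_Pm_P$. Each component of $(W,F-D)$ contains exactly one marked vertex, namely its top vertex. There are thus at most $r+p$ such components.

Each tree of $F$ contains an even number of vertices of $\odd(F-D)$. Since $D$ connects its pieces, we can restore a subset of $D$ so that the resulting forest $R$ has an even number of odd vertices in every piece. A restored edge weighs at most $\mu$ and removes one component. Therefore
\begin{equation}\label{eq:R}
c(R)+\mu(|W|-|R|)\le a_1-\sum_Pm_P+\mu r+\mu p .
\end{equation}
Every component of $(W,R)$ contains a marked vertex. Since pieces are connected, there is $J\subseteq E_1$ with $\odd(J)=\odd(R)$.

\medskip\noindent\emph{Step 2: repairing small components.}
To \emph{repair} a multigraph, scan the edges of $F$ in order of nondecreasing weight. Add two copies of an edge whenever it joins two components of which at least one is small. Each addition changes $\ell_1$ by $2c_e-\mu$.

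Let $\mathcal S(t)$ be the set of small components that contain a heavy vertex, once all edges of weight at most $t$ have been scanned. No edge of $B$ of weight at most $t$ leaves a member of $\mathcal S(t)$. Otherwise, by minimality of $F$, an edge of $F$ of weight at most $t$ would leave it, and that edge would have been added. In particular $\mathcal S(\tau)=\emptyset$, because the component in $A$ of a heavy vertex has at least three vertices and its edges lie in $B$.

Every addition decreases the number of small components that contain a heavy vertex. So at most $|\mathcal S(t)|$ additions use an edge heavier than $t$, and the repair increases $\ell_1$ by at most
\begin{equation}\label{eq:repair}
2\int_{\mu/2}^{\tau}|\mathcal S(t)|\,dt .
\end{equation}
To estimate this integral we use the following consequence of $\tau=\frac34\mu$:
\begin{equation}\label{eq:cap}
2\bigl(\min\{x,\tau\}-\mu/2\bigr)^+\le\tfrac23x\qquad(x\ge0).
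\end{equation}

\medskip\noindent\emph{Step 3: keeping the links.}
Let $H_1$ be obtained by repairing $R+(H^*-J)$. Its degrees are even. Each light vertex keeps both of its edges from $H^*$, so it is not in a small component. Hence $H_1$ is admissible.

Orient the cycles of $H^*$. Each member of $\mathcal S(t)$ has an outgoing edge of $H^*$, and these edges are distinct. Such an edge must lie in $J\subseteq B$, so it is heavier than $t$. Thus $|\mathcal S(t)|\le|\{e\in J:c_e>t\}|$. By \eqref{eq:repair} and \eqref{eq:cap}, the repair costs at most $\frac23c(J)$.

A link either is one edge with two heavy ends, or has exactly two edges with one light end. We can therefore pay $\mu r+\frac\mu2\chi(H^*)$ by placing $\mu$ on each edge of $E_2\cup X$ and $\frac\mu2=\frac23\tau$ on each non-twin edge of $E_3$. The total is at most $a_2+\frac23a_3+O(\Gamma)$. Together with \eqref{eq:R}, this gives
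\begin{equation}\label{eq:H1}
\ell_1(H_1)\le c(X)+2a_1-\tfrac13c(J)+2a_2+\tfrac53a_3+\mu p+O(\Gamma).
\end{equation}

\medskip\noindent\emph{Step 4: breaking the links.}
We first build a multigraph $N$ of local edges, with even degrees, to cover the light vertices. We keep track of the quantity $c(N)+\frac\mu2\chi(N)$. The light vertices induce cycles and paths in $H^*-X$. Put each of the cycles into $N$. Its charged edges weigh at least $\tau$, so it contributes at most $\frac53$ of its weight.

Divide each of the paths into \emph{units}: the pairs joined by a twin edge of the path, and the remaining single vertices. A \emph{group} is a subpath made of three consecutive units. To \emph{close} a subpath is to add an edge between its ends, which at most doubles its weight. A closed group has at most three charged edges, and they contribute at most $\frac32\mu=2\tau$ in addition to its weight. Consider a path $\Pi$ with $3g+j$ units, where $j\in\{0,1,2\}$.
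\begin{itemize}
\item Suppose that $\Pi$ is the interior of a link $L$ with no edge in $X$. If $j\ge1$, set aside the subpath formed by the first heavy end of $L$ and the first unit. If $j=2$, do the same at the other end. Divide the remaining units into $g$ groups. Close all these subpaths and put them into $N$. Those set aside have no charged edge, and $g+1$ non-twin edges of $L$ belong to no subpath. The contribution is thus at most
\[
2\bigl(c(L)-(g+1)\tau\bigr)+2g\tau=2c(L)-2\tau .
\]
\item Otherwise an end of $\Pi$ meets $X$, and there are at most $2k$ such paths. Put into $N$ the $g$ closed groups on the first $3g$ units. This leaves at most four vertices uncovered. At least $g-1$ non-twin edges of $\Pi$ belong to no group, so the contribution is at most $2c(\Pi)+2\tau$.
\end{itemize}
The first case occurs at least $r-|E_2|-k$ times. Also $2\tau|E_2|\le\frac32a_2+O(\Gamma)$. Hence
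\begin{equation}\label{eq:N}
c(N)+\tfrac\mu2\chi(N)+2\tau r\le\tfrac32a_2+2a_3+O(\Gamma).
\end{equation}

Now repair $X+Y+R+J+N$, whose degrees are even. Each member of $\mathcal S(t)$ contains a marked vertex. If that vertex belongs to a closed piece $P$, then an edge of $P$ leaves the member, so $m_P>t$. Therefore $|\mathcal S(t)|\le r+|\{P:m_P>t\}|$. By \eqref{eq:repair} and \eqref{eq:cap}, the repair costs at most $\frac\mu2r+\frac23\sum_Pm_P$.

Any small component that remains consists of light vertices not covered by $N$, and there are at most $8k$ of those. By (F), at most $8k$ doubled local edges of weight at most $\eta$ remove these components, at price $O(\Gamma)$. Call the resulting admissible cover $H_2$. The charged edges of $X+Y$ add at most $\mu k$ beyond their weight. Combining \eqref{eq:R} and \eqref{eq:N}, and using $\mu r+\frac\mu2r=2\tau r$, we obtain
\begin{equation}\label{eq:H2}
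\ell_1(H_2)\le c(X)+y+a_1+c(J)+\tfrac32a_2+2a_3+\mu p+O(\Gamma).
\end{equation}

\medskip\noindent\emph{Step 5: averaging.}
By \eqref{eq:H1} and \eqref{eq:H2},
\[
\tfrac35\ell_1(H_1)+\tfrac25\ell_1(H_2)\le c(X)+\tfrac25y+\tfrac85a_1+\tfrac15c(J)+\tfrac95a_2+\tfrac95a_3+\mu p+O(\Gamma).
\]
Since $c(J)\le a_1$, one of the two covers satisfies the lemma.
\end{proof}

\begin{proposition}\label{pro}
Given a correct frame and $p\le\lceil n/5\rceil$, Algorithm~\ref{alg} runs in polynomial time and returns a 2-factor with exactly $p$ cycles. Its weight is at most $\frac{13}7\OPT+O(\Gamma)$. If $X=\emptyset$, its weight is at most $\frac95\OPT+O(\Gamma)$.
\end{proposition}
\begin{proof}
The running time follows from Lemma~\ref{match} and the number of states. We have $c(Q)\le\OPT$, so Lemma~\ref{split} settles the case $\kappa(Q)\le p$. Suppose that $\kappa(Q)>p$, and put
\[
(\beta_1,\nu_1)=\bigl(\tfrac95\OPT+\tfrac25y,\ \mu\bigr),\qquad(\beta_2,\nu_2)=\bigl(2\,\OPT-y,\ 2\tau\bigr).
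\]

Fix an admissible cover $H$ with multiplicities at most two. We claim that passing to the next state increases either price of $H$ by $O(\eta)$ at most. An increase of $\mu$ is at most $\eta/n^2$, while $s(H)\le n^2$ and $\kappa(F_A)\le n$. An insertion adds at most four vertices to $W$, removes at most three edges from $F$, and creates no charged edge, so it increases $\ell_1(H)$ by at most $7\mu$. It leaves $\ell_2(H)$ unchanged, because $c(F_A)+\tau\kappa(F_A)$ depends only on $\tau$, as the proof of Lemma~\ref{second} shows. This proves the claim.

The bounds in Lemmas~\ref{second} and \ref{key} are nondecreasing in $\mu$. Thus both ends of each sequence built by the algorithm satisfy the bound for the current state, up to $O(\Gamma)$. By Lemma~\ref{match}(b), so does every term between them. These errors do not accumulate, because each sequence ends at an exact minimizer. Lemma~\ref{valid} now shows that every cover $C$ recorded for price $i$ satisfies
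\begin{equation}\label{eq:sweep}
c(C)+\nu_i\bigl(\kappa(C)-p\bigr)\le\beta_i+O(\Gamma),
\end{equation}
where $\nu_i\ge0$ is taken in the state in which $C$ is recorded.

The first recorded cover has $\kappa(Q)>p$ components. Consecutive recorded covers differ by $O(1)$ in their number of components, since this number is $\kappa(H)$ for $i=1$ and $\kappa(H+A)$ for $i=2$. Let $C$ be the last cover recorded for price $i$ with $\kappa(C)\ge p$. Either $\kappa(C)-p=O(1)$, or $C$ is the final record and then $\nu_i\ge2\eta$. In both cases \eqref{eq:sweep} gives
\[
c(C)+2\eta\bigl(\kappa(C)-p\bigr)\le\beta_i+O(\Gamma).
\]
By (F), the left side bounds the weight of the 2-factor that the algorithm obtains from $C$. The output therefore weighs at most $\min\{\beta_1,\beta_2\}+O(\Gamma)$. Finally, $\frac57\beta_1+\frac27\beta_2=\frac{13}7\OPT$, and $y=0$ when $X=\emptyset$.
\end{proof}

It remains to make $\Gamma$ small. The next lemma is proved in Section~\ref{sec:frame}.

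\begin{lemma}\label{frame}
Let $1/\delta$ be a fixed positive integer, and suppose that $\OPT>0$. In randomized polynomial time one can list frames so that, with probability at least $1/2$, one of them is correct and has $\Gamma\le16\delta\,\OPT$.
\end{lemma}

\begin{theorem}\label{main}
Consider the metric H$p$MP with $p\le\lceil n/5\rceil$, where $p$ is part of the input.
\begin{enumerate}
\item[(a)] A solution of weight at most $\frac95\OPT+O(\max_ec_e)$ can be found in deterministic polynomial time.
\item[(b)] For every fixed $\varepsilon>0$, a randomized polynomial time algorithm always returns a feasible solution, and with probability at least $1/2$ its weight is at most $(\frac{13}7+\varepsilon)\OPT$.
\end{enumerate}
\end{theorem}
\begin{proof}
First consider the classes of vertices at distance zero from each other. By Lemma~\ref{split}, $\OPT=0$ exactly when there are at most $p$ classes and each has at least three vertices, and that lemma then finds an optimal solution. So let $\OPT>0$.

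For (a), apply Proposition~\ref{pro} to the trivial frame. For (b), run Algorithm~\ref{alg} on the trivial frame and on all frames listed by Lemma~\ref{frame}, and return the lightest feasible output. On an incorrect frame a step may be impossible, and that run is abandoned. With probability at least $1/2$ the result weighs at most $(\frac{13}7+O(\delta))\OPT$. Take $\delta$ to be a sufficiently small multiple of $\varepsilon$.
\end{proof}

Repetition makes the failure probability exponentially small. The bound on $p$ was needed only for splitting, and the analysis uses only that $H^*$ has at most $p$ cycles. If the splitting is omitted, both guarantees therefore hold, for every $p$, for the problem of finding a lightest 2-factor with \emph{at most} $p$ cycles.

\subsection{Finding admissible covers by matching}\label{sec:match}

We use an auxiliary graph in the style of Tutte \cite{Tut}, arranged so as to exclude two-vertex components.

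\begin{proof}[Proof of Lemma~\ref{match}]
Give each local edge $e=\{u,v\}$ three \emph{copies} $e^0,e^u,e^v$. A nonlocal edge of $X$ has only the copy $e^0$. The end of $e^u$ at $u$ and the end of $e^v$ at $v$ are \emph{spare}. All other ends are \emph{ordinary}. The copies $e^0$ with $e\in X$ are \emph{forced}. A \emph{selection} is a set of copies that contains the forced ones, and in which every vertex has even degree and at least two ordinary ends.

A selection is an admissible cover. Indeed, it has no isolated vertex, and a two-vertex component would consist of exactly two copies of one edge, one of which has a spare end.

Conversely, take an admissible cover. Deleting two copies of an edge of multiplicity at least three preserves admissibility and does not increase either price. So assume that multiplicities are at most two. Use $e^0$ for the first copy of each edge. If $e$ is doubled, one of its ends $u$ has a second neighbor, and we use $e^u$ for the second copy. A vertex with two or more neighbors gets two ordinary ends from first copies. A vertex with one neighbor meets a doubled edge, both of whose ends at that vertex are ordinary. We thus obtain a selection.

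For either price, all copies of an edge after the first have the same marginal price, and it is at least that of the first. Give an unforced copy $e^0$ the first marginal price, and give $e^u,e^v$ the later one. Define the price of a set of copies as $\ell_i(X)$ plus the prices of its unforced members. This is at least $\ell_i$ of its multigraph, with equality for the selections just constructed.

Now form the auxiliary graph. Each unforced copy has a node for each of its ends. The two nodes are joined by a \emph{copy edge}, whose weight is minus the price of the copy. For each $v\in V$, make the nodes of the ends at $v$ a clique, and add $2-\deg_X(v)$ further nodes adjacent to the nodes of the ordinary ends at $v$. These edges weigh zero. Given a perfect matching, take the forced copies and those whose copy edges are not in the matching. The result is a selection, and every selection arises in this way. Its price differs from the weight of the matching by a constant. A minimum weight perfect matching \cite{Edm} therefore proves (a).

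For (b), represent $H$ and $H'$ by selections of the same prices, and these by perfect matchings. Switch the alternating cycles of their symmetric difference one at a time, starting with those that do not increase the price. After each complete switch the price is at most $\max\{\ell_i(H),\ell_i(H')\}$.

Within one alternating cycle, change the copies one at a time in cyclic order, as in \cite{BBGS}. Let the changes in price be $x_1,\dots,x_t$, with mean $\bar x$. Start just after an index that maximizes the partial sums of $x_j-\bar x$. The first $j$ changes then sum to at most $j\bar x\le\max\{0,t\bar x\}$, so the same bound on the price holds throughout.

A partial change amounts to switching along a subpath of the alternating cycle. Every node except the two ends of that subpath is still covered exactly once. The conditions for a selection can thus fail at no more than two vertices $u,v$. These lie in one cell, since all unforced copies are local. If their degrees are odd, add the edge $\{u,v\}$. Every small component contains $u$ or $v$, so by (F) at most two doubled local edges remove all small components. The at most five added edges increase the price by $O(\Delta+\eta)$. Making this correction separately to each intermediate set gives the required sequence.
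\end{proof}

\subsection{Finding a frame}\label{sec:frame}

\begin{proof}[Proof of Lemma~\ref{frame}]
Among the numbers $2^jc_e$ with $c_e>0$ and $0\le j\le\lceil\log_2n\rceil$, there is one, $U$, with $\OPT\le U\le2\,\OPT$. We try them all and analyze this one. Put $\rho=\delta U$, $\Delta=4\rho$ and $\lambda=4\ln n/\rho$.

While unassigned vertices remain, take the first one, $v$, and make a cell of all unassigned vertices within some distance $t$ of $v$. With probability $1-1/n$, let $t$ be the minimum of $\rho$ and an exponential variable of rate $\lambda$. With probability $1/n$, choose uniformly among the at most $n$ different cells given by $t\in[\rho,2\rho]$. All local edges then weigh at most $\Delta$.

An edge of $H^*$ is \emph{live} while both of its ends are unassigned. Suppose that $u$ vertices are unassigned and that the live edges weigh $w$. We claim that, with probability at least $(1-2/n)^ue^{-\lambda w}$, at most $2w/(\delta\rho)$ of these edges end up nonlocal. We use induction on $u$, the case $u=0$ being trivial.

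A live edge \emph{crosses} the radius $t$ if exactly one of its ends is within distance $t$ of $v$. The radii that it crosses form an interval whose length is at most its weight. A radius is \emph{free} if no live edge crosses it. Let $b(t)$ be the measure of the radii in $[0,t]$ that are not free. Choosing the radius $t$ lowers the live weight by at least $b(t)$, because every edge that crosses a smaller radius has an end in the new cell.

Suppose first that $b(\rho)\le\rho/2$. Choosing a free radius makes no live edge nonlocal. By induction, the probability in the claim is at least
\[
\Bigl(1-\frac1n\Bigr)\Bigl(1-\frac2n\Bigr)^{u-1}e^{-\lambda w}\int_{t\in[0,\rho]\text{ free}}\lambda e^{-\lambda(t-b(t))}\,dt .
\]
Since $t-b(t)$ is the measure of the free radii up to $t$, the integral equals $1-e^{-\lambda(\rho-b(\rho))}\ge1-n^{-2}$. The claim follows from $(1-1/n)(1-n^{-2})\ge1-2/n$.

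Suppose next that $b(\rho)>\rho/2$. Some radius in $[\rho,2\rho]$ is crossed by at most $w/\rho\le1/\delta$ live edges. Its cell is chosen with probability at least $n^{-2}=e^{-\lambda\rho/2}$, and the live weight then drops by at least $\rho/2$. Induction again gives the claim.

Consequently, at most $2/\delta^2$ edges of $H^*$ are nonlocal with probability at least $(1-2/n)^ne^{-\lambda U}\ge n^{-4/\delta}/27$. Each step is a choice among at most $n$ cells, so rounding its probabilities to $O(\delta^{-1}\log n)$ bits loses at most half of this bound. After $O(n^{4/\delta})$ independent trials, some partition has this property with probability at least $1/2$. Fix such a partition.

For $1\le j\le1/\delta$, let $\eta_j=2^{-j}\delta^3U$, and let $n_j$ be the number of edges of $H^*$ heavier than $\eta_j$. Summing a geometric series for each edge gives $\sum_j\eta_jn_j\le2U$. Hence some $j$ has $\eta_jn_j\le2\delta U$. Put $\eta=\eta_j$, and let $X$ consist of these $n_j$ edges and the nonlocal edges of $H^*$. This frame is correct, and
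\[
(|X|+1)\eta\le2\delta U+\Bigl(\frac2{\delta^2}+1\Bigr)\frac{\delta^3U}2\le4\delta U .
\]
Thus $\Gamma\le8\delta U\le16\delta\,\OPT$ and $|X|\le2^{2+1/\delta}/\delta^2$. For every sampled partition, we list all choices of $j$ and all edge sets $X$ of at most this constant size.
\end{proof}

\section{Worst-Case Instances}\label{sec:lim}

The enumeration of frames makes the running time $n^{2^{O(1/\varepsilon)}}$, so Theorem~\ref{main}(b) is of theoretical interest and we report no experiments. We give instead two constructions that mark the limits of splitting and of the range of $p$.

When a minimum 2-factor has $q\le p\le\lceil n/5\rceil$ cycles, Lemma~\ref{split} alone is a $5/3$-approximation. No analysis against the weight of that 2-factor can give a better constant.

\begin{proposition}
For every $p$ there is a metric on $n=6p$ vertices whose minimum 2-factor is one cycle of weight $n$, and for which $\OPT\ge\frac53n-4$.
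\end{proposition}
\begin{proof}
Take the shortest path metric of a cycle with $n$ unit edges. Replacing edges by shortest arcs turns any cycle on $t\ge3$ vertices into a closed walk. If the walk has nonzero winding number, it weighs at least $n$. Otherwise it lifts to a closed walk through at least $t$ integers, and weighs at least $2(t-1)\ge4$. A solution with $p$ cycles therefore weighs at least $\min\{n+4(p-1),\,2(n-p)\}=\frac53n-4$.
\end{proof}

The cycles on five vertices that stop the algorithm of \cite{SP} also show that any larger linear range of $p$ contains the whole problem.

\begin{proposition}
Fix $\delta>0$ and $\alpha\ge1$. A polynomial time $\alpha$-approximation for the metric H$p$MP with $p\le(\frac15+\delta)n$ yields one for all $p$.
\end{proposition}
\begin{proof}
Given any instance, add $t=\lceil n/\delta\rceil$ groups of five new vertices. Edges inside a group weigh zero, and all other new edges have a common weight $M>\alpha n\max_ec_e$. Ask for $p+t\le(\frac15+\delta)(n+5t)$ cycles. The new optimum is at most $\OPT$, so an $\alpha$-approximate solution uses no edge of weight $M$. It then has exactly one cycle in each group, and exactly $p$ cycles on $V$.
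\end{proof}

In particular, extending Theorem~\ref{main}(b) to such a range would improve the ratio $8/3$ of \cite{GW} for triangle partition.

\section{Conclusion}\label{sec:conc}

For $p\le\lceil n/5\rceil$, the metric H$p$MP has a randomized $(13/7+\varepsilon)$-approximation. This lowers the ratio 3 of Soares and Pereira on their whole range, and shows that the factor 2 of edge doubling is not a barrier there.

We do not know whether the ratio $3/2$ of Christofides and Serdyukov can be reached in this range. Two more modest goals are to remove the term $\frac25y$ from Lemma~\ref{key}, which would give $9/5+\varepsilon$, and to find frames deterministically.

\end{document}
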